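# Jumps at Every Rational Penalty Ratio in Lightly Penalized Total Variation Additive Models

Claude

*Autonomous unpublished manuscript*

## Intro

The note [1] studies additive models $g(x)=\sum_j g_j(x_j)$ fitted by minimizing

$$\frac12\Big\|y-\sum_{j=1}^J g_j\Big\|_T^2+\sum_{j=1}^J\lambda_j\Big(P_j(g_j)+\frac w2\|g_j\|_D^2\Big).\tag{1}$$

The norms are root mean squares over the training set $T$ and over a set of covariates $D$, which we take to contain those of $T$. For convex, twice-differentiable penalties, the note shows that each fitted component is Lipschitz in $\lambda\in[\lambda_{min},\lambda_{max}]^J$, with constant

$$\Big(\frac1{\lambda_{min}}\sqrt{\frac{n_D}{n_T}}+2\sqrt{\frac w{\lambda_{min}}}\Big)\sqrt{2C\Big(1+\frac{J\lambda_{max}}{\lambda_{min}}\Big)}\;\lambda_{min}^{-1}w^{-1}.\tag{2}$$

Here $C$ is the value of (1) at the true model when all $\lambda_j=\lambda_{max}$. Total variation (TV) penalties are left open.

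One might hope that the ridge term, and with it the factor $w^{-1}$, is needed only for degenerate designs. We show that it is needed on typical data with independent uniform covariates. With TV penalties of order $1/n$ and no ridge term, the predictions jump at a dense set of penalty parameters, and the jumps do not shrink as $n$ grows. We deduce that the order $\lambda_{min}^{-2}w^{-1}$ in (2) cannot be improved.

**Data.** Fix $J\ge2$. The training set consists of $n$ independent observations with $x_i$ uniform on $[0,1]^J$ and $y_i=g^*(x_i)+\epsilon_i$. The function $g^*$ is bounded. The errors are identically distributed and independent of the covariates, have a finite fourth moment, and are unbounded above. Gaussian errors qualify.

Call $\lambda\in(0,\infty)^J$ **resonant** if $m\cdot\lambda=0$ for some nonzero $m\in\mathbb Z^J$. For $J=2$ this means that $\lambda_1/\lambda_2$ is rational.

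**Earlier work.** With TV penalties and $w=0$, (1) is the fused lasso additive model [3] with a separate parameter for each component. Feng and Simon [2] derive oracle inequalities for validation from Lipschitz dependence on $\lambda$. For nonsmooth penalties they obtain that dependence under assumptions that include uniqueness. Sadhanala and Tibshirani [4] give a sufficient condition for uniqueness, and the generic uniqueness theorem of [5] does not cover this model. By [6], all minimizers have the same penalty values for almost every $\lambda$. Our results locate exceptional parameters and measure the jumps there.

The strategy of producing a kink in an optimal value from a positive density of local ties appears in first-passage percolation [7, 8], where the ties come from atoms of the weight distribution. Here the data may be continuous. The main difficulty is that a response constrains only the sum of the components, so the rest of the sample could undo any local configuration. We control this by adding and removing observations, in the spirit of the cavity method.

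## Document Outline

1. For TV penalties, $w=0$ and any fixed resonant $\tau$, the components and predictions have a jump of order one, in probability, at $\lambda=\tau/n$.
2. For the same estimator and any fixed sample, there is no jump at a non-resonant $\lambda$.
3. For $J=2$, $\lambda\asymp1/n$, $n_D\le2n$ and $0<w\le cn$, the Lipschitz constant has exact order $\lambda_{min}^{-2}w^{-1}$. This holds for TV and for smooth approximations of it that satisfy the hypotheses of [1].

Section 4 gives examples and the limits of these results. The Appendix proves the lemmas on random samples.

## 1 Additive model with total variation penalties

Take $w=0$ and $P_j=\mathrm{TV}$, the pointwise variation on $[0,1]$. As usual for this estimator, a **fit** is a minimizer of (1) whose components are right-continuous step functions that jump only at training covariates.

**Theorem 1.** Let $\tau\in(0,\infty)^J$ be resonant. There is an index $j_0$ with the following property. For every $\eta>0$ there is $c>0$ such that, for all large $n$, both statements below hold at $\lambda=\tau/n$ with probability at least $1-\eta$.

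(i) There are fits $g^+,g^-$ at $\lambda$ with $\mathrm{TV}(g^+_{j_0})-\mathrm{TV}(g^-_{j_0})\ge cn$.

(ii) For all sufficiently small $\delta>0$, every fit $g'$ at $\lambda+\delta e_{j_0}$ and every fit $g''$ at $\lambda-\delta e_{j_0}$ satisfy

$$\|g'_{j_0}-g''_{j_0}\|_T\ge c,\qquad \|g'-g''\|_{L^2([0,1]^J)}\ge c.$$

In particular, with probability tending to one, no rule for choosing among the fits makes the predictions continuous at $\tau/n$.

### Proof

Number the axes so that $\tau_1=\min_j\tau_j$. For a set $Z$ of observations, write

$$F_Z(g)=\frac12\sum_{i\in Z}(y_i-g(x_i))^2+\sum_j\tau_j\mathrm{TV}(g_j),\qquad V_Z=\min F_Z.$$

Thus $F_T$ is $n$ times (1).

**1. Turn the integer relation into a tie**

We construct a finite set $S$, weights $\rho_i>0$ on $S$, and one partition of $S$ into *blocks* for each axis. Write $\tau_C=\tau_j$ for a block $C$ on axis $j$, and $\rho(C)=\sum_{i\in C}\rho_i$. The construction has these properties.

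- (a) The incidence graph of points and blocks is a tree.
- (b) Every block has $\rho(C)\le2\tau_C$. The blocks with equality, called *tight*, split into *layers* $\mathcal L_1,\dots,\mathcal L_q$, with $2\le q\le J$. Each layer is a partition of $S$.
- (c) Either $|S|=1$, or $q=2$ and the incidence graph of points and tight blocks is connected.
- (d) Some axis $j_0$ occurs in $\mathcal L_1$ and in no other layer.

If $\tau_j=\tau_1$ for some $j\ge2$, take a single point of weight $2\tau_1$ and let each tight block be a layer.

Otherwise choose $m\cdot\tau=0$ with $m_{j_0}>0$ for some $j_0\ge2$. Put $p^\pm=\sum_{j\ge2}2\tau_j(\pm m_j)_+$, so that $p^--p^+=2\tau_1m_1$. A tile of type $j$ is a half-open interval of length $2\tau_j$. As in the north-west corner rule for transportation problems, lay two rows of tiles starting at $0$.

- Row 1 has $(m_j)_+$ tiles of each type $j\ge2$, followed by $\lfloor p^-/(2\tau_1)\rfloor$ tiles of type 1.
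- Row 2 has $\lfloor p^+/(2\tau_1)\rfloor$ tiles of type 1, followed by $(-m_j)_+$ tiles of each type $j\ge2$.

The rows have equal length. Their tiles of type 1 lie on opposite sides of $p^+$, so overlapping tiles have different types. An overlap involving type 1 has length at most $2\tau_1$. Any other overlap lies in $[2\tau_1\lfloor p^+/(2\tau_1)\rfloor,p^+)$ and is strictly shorter than $2\tau_1$.

The overlap graph of two interval partitions is a forest. Take a component containing a tile of type $j_0$. Let $S$ be its set of overlaps and let $\rho_i$ be their lengths. Each tile of this component defines a tight block on the axis given by its type, and the two rows give the layers. On each of the remaining $J-2$ axes, a point forms a block by itself. These blocks are not tight, by the bounds on the overlaps. This proves (a)–(d).

Note that every layer satisfies $\sum_{C\in\mathcal L_a}2\tau_C=\rho(S)$.

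**2. Surround the tie with buffers**

Call the elements of $S$ *core points*. List the points of each block in any order, and add a new point, a *guard*, at each end. Call this list a *body* on the axis of the block. Each guard also forms a one-point body on each of the other $J-1$ axes. Core points and guards are *inner points*. Every inner point lies in exactly one body on each axis.

Let $R$ be the number of bodies. With $c_0$ from Lemma C, fix an integer $N\ge2$ such that

$$\frac{2RJ\max_j\tau_j}{N-1}\le\min(c_0,\tau_1).\tag{3}$$

Extend each body to a list, called a *run*:

$$(\text{first buffer},\ \text{second buffer},\ \text{body},\ \text{third buffer}).$$

A buffer consists of $\ell$ segments, where $\ell$ is chosen in Step 3. Each segment has $2N$ new points, with alternating signs $\sigma_i=+,-,\dots,+,-$. The $J-1$ coordinates of a buffer point that are not on the axis of its run are called *free*.

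Let $k$ be the total number of points. The incidence graph of points and runs is a tree, so the lengths of the runs sum to $k+R-1$.

Cut each axis into $n$ half-open *cells* of length $1/n$. Fix $M_0$ with $\Pr(|\epsilon|\le M_0)>0$. Let $M$, chosen in Step 5, satisfy $\Pr(\epsilon\in[M,M+1])>0$. A *placement* assigns distinct observations to the $k$ points so that:

- each run lies in one cell of its axis, and the $i$th point of a run of length $b$ lies in the $(2i-1)$th of the $2b$ equal parts of that cell;
- $\epsilon_i\in[M,M+1]$ at core points, and $|\epsilon_i|\le M_0$ at the other points.

A placement is a *copy* if each of these cells contains no sample coordinate other than those of its run.

A given ordered $k$-tuple is a placement with probability $\alpha n^{1-k}$, where $\alpha>0$ does not depend on $n$. Condition on this event. The other $n-k$ observations, denoted by $Z$, form an ordinary sample. The $R$ cells and the free coordinates are uniform, and are independent of each other and of $Z$. The conditional probability of being a copy therefore tends to $e^{-R}$.

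**3. Control the rest of the sample**

Let $\mathcal A_t$ be the set of points in the $t$th segments of all buffers. A copy is *good* if it has the following two properties.

(G1) There is $t\le\ell$ such that every additive $g$ admits vectors $\kappa^+,\kappa^-\in\mathbb R^J$, each with coordinate sum zero, for which

$$F_Z(g)\ge V_Z-K+c_0\sum_{i\in\mathcal A_t}\ \sum_{j\text{ free for }i}\big(\sigma_i(g_j(x_{ij})-\kappa_j^{\sigma_i})\big)_+.$$

(G2) Some fit on $Z$ has components bounded in absolute value by $K$ on the cells of the runs and at the free coordinates.

Put $\eta'=\eta e^{-R}/8$. We can choose $\ell$ and $K$, independently of $M$, so that for large $n$

$$\Pr(\text{copy but not good}\mid\text{placement})\le\eta'.\tag{4}$$

For (G1), apply Lemma C with $Q=3RN$. The $t$th family consists of the free coordinates of $\mathcal A_t$, sorted by axis and sign, and padded with independent uniform sites. The padding terms are nonnegative and can be dropped.

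For (G2), note that in a copy each component of a fit $\hat g^Z$ is constant on the cells of the runs on its axis. It therefore suffices to bound the components at finitely many uniform sites. Take an independent uniform $x^0$, and distribute the constants so that $\hat g^Z_j(x^0_j)=\hat g^Z(x^0)/J$. For a uniform site $a$, the quantity $\hat g_j^Z(a)-\hat g_j^Z(x_j^0)$ is a difference of values of $\hat g^Z$ at two uniform points. All these values are $O_P(1)$ by Lemma B.

**4. Bound the criterion from below at a good copy**

Fix a good copy. In Steps 4 and 5, $O(1)$ denotes a bound independent of $n$, $M$, $g$ and the copy. Put $M_i=M$ at core points and $M_i=0$ at the other points of the copy. Then $y_i=M_i+O(1)$.

For any $g$, write $z_{ij}=g_j(x_{ij})$ and $f_i=g(x_i)$. For a list of numbers, define

$$X=\sum|\text{steps}|-|\text{last}-\text{first}|=2\min(\text{total rise},\ \text{total fall}).$$

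Deleting entries does not increase $X$, and $X$ is superadditive under concatenation. We apply it to the values of a component along a run.

Between the first and last points of each run, excluding the last, replace the component by its value at the first point. This lowers its variation by at least $X(\text{run})$. It changes no value on $Z$ and no value at a free coordinate.

Apply (G1) to the modified function. Subtracting $\kappa_j^+$ from each $g_j$ changes neither $F_T$ nor $f_i$. So we may assume $\kappa^+=0$, and we write $\kappa=\kappa^-$. For $i\in\mathcal A_t$ in a run on axis $j$, set

$$d_i=(-z_{ij})_+\ \text{ if }\sigma_i=+,\qquad d_i=(z_{ij}-\kappa_j)_+\ \text{ if }\sigma_i=-.$$

Since $f_i=\sum_lz_{il}$ and $\sum_l\kappa_l=0$, the number $d_i$ is at most $|f_i|$ plus the inner sum for $i$ in (G1). Also $\frac12(y_i-f_i)^2\ge c_0|f_i|-O(1)$. With $\Delta=\sum_{i\in\mathcal A_t}d_i$, we obtain

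$$F_T(g)\ge V_Z+c_0\Delta+\sum_{\text{runs}}\tau_{\text{run}}X(\text{run})+\frac12\sum_{\text{inner }i}(y_i-f_i)^2-O(1).\tag{5}$$

Let $Y$ be the sum of $X$ over all first buffers. In the $t$th segment of a first buffer on axis $j$, the values are alternately at least $-d_i$ and at most $\kappa_j+d_i$. Its total rise and total fall are therefore both at least $-(N-1)\kappa_j-\Delta$.

Every axis has a run, so $-\kappa_j\le(Y+\Delta)/(N-1)$ for every $j$. Since the $\kappa_j$ sum to zero, $\kappa_j\le(J-1)(Y+\Delta)/(N-1)$.

Every $t$th segment has a point of each sign with $d_i\le\Delta/N$. Hence it contains a value at least $-\theta$ and a value at most $\theta$, where

$$\theta=\frac{J(Y+\Delta)}{N-1}.$$

For a body $B$, let $z_{iB}$ denote the values on its axis, and put $\mu_B=\max_{i\in B}|z_{iB}|$. Compare an extreme value in $B$ with the values just found in the second and third buffers. The list (second buffer, body, third buffer) both rises and falls by at least $\mu_B-\theta$. Therefore

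$$\sum_{\text{runs}}\tau_{\text{run}}X(\text{run})\ge\tau_1Y+\sum_B2\tau_B(\mu_B-\theta).$$

By (3), the terms containing $\theta$ are absorbed by $c_0\Delta+\tau_1Y$. So (5) gives

$$F_T(g)\ge V_Z+\sum_B2\tau_B\mu_B+\frac12\sum_{\text{inner }i}(y_i-f_i)^2-O(1).$$

Give the guards weight $\rho_i=0$. At every inner point,

$$f_i=\sum_{B\ni i}z_{iB},\qquad \rho_if_i+\tfrac12(y_i-f_i)^2\ge\rho_iM+|f_i-M_i|-O(1).$$

It follows that

$$\begin{aligned}F_T(g)-V_Z-M\rho(S)+O(1)\ \ge\ &\sum_B(2\tau_B-\rho(B))\mu_B+\sum_B\sum_{i\in B}\rho_i(\mu_B-z_{iB})\\&+\sum_{\text{inner }i}|f_i-M_i|.\end{aligned}\tag{6}$$

Every term on the right is nonnegative.

**5. Find the local shape of every near-minimizer**

For a block $C$, let $I_C$ be the half-open interval on its axis from its first core point to its right guard. Define the additive function

$$H_a=\sum_{C\in\mathcal L_a}1_{I_C}.$$

It equals $1$ at the core observations and $0$ at all other observations. Its penalty is $\rho(S)$. Adding $MH_1$ to the fit in (G2) shows that

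$$V_T\le V_Z+M\rho(S)+O(1).$$

Now suppose $F_T(g)\le V_T+1$. Then every term on the right of (6) is $O(1)$.

At a guard, $f_i=O(1)$ and the values in its $J-1$ one-point bodies are $O(1)$. So its remaining value is $O(1)$ too.

At a core point, $z_{iB}=\mu_B+O(1)$, and $\mu_B=O(1)$ unless the block is tight. So the $\mu_B$ of the tight blocks through any core point sum to $M+O(1)$. By (c), $\mu_B$ is constant on each layer up to $O(1)$.

We have found numbers $h_1,\dots,h_q$, depending on $g$, and a constant $K_1$, independent of $M$, such that

$$\Big|\sum_ah_a-M\Big|\le K_1,\qquad|g_j(x_{ij})-g_j(x_{i'j})-h_a|\le K_1.\tag{7}$$

The second bound holds whenever $C\in\mathcal L_a$ is on axis $j$, $i\in C$, and $i'$ is a guard of $C$. It is unaffected by the shift of constants in Step 4.

Fix $M\ge(J+3)(K_1+1)$ with $\Pr(\epsilon\in[M,M+1])>0$. Call layer $a$ *high* if $h_a\ge K_1+1$. At least one layer is high.

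Suppose that the components of $g$ are step functions as in the definition of a fit, that layer $a$ is high, and that $b\ne a$. The *move* $a\to b$ replaces $g$ by $g-H_a+H_b$. It keeps all fitted values on $T$. By (7), each block of $\mathcal L_a$ lowers the variation on its axis by exactly 2. Each block of $\mathcal L_b$ raises it by at most 2. So the move does not increase $F_T$.

**6. Count the good copies**

The expected number of copies is $(\alpha e^{-R}+o(1))n$.

A copy is determined by one of its runs together with the cell that this run occupies. Indeed, the cell determines the observations in the run, these determine the cells of the adjacent runs, and the incidence graph is connected. Each cell is therefore used by at most $R$ copies.

Changing one observation thus changes the number of copies by at most $2JR$. By the Efron–Stein inequality, that number has variance $O(n)$.

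By (4), the expected number of copies that are not good is at most $\alpha\eta'n$. Chebyshev's and Markov's inequalities now give at least $\alpha e^{-R}n/2$ good copies, with probability at least $1-\eta$ for large $n$. A greedy selection gives

$$W\ge\frac{\alpha e^{-R}}{2R^2}\,n$$

good copies with pairwise disjoint cells. Moves in different selected copies alter different jumps of the components, so their effects add.

**7. Deduce the jump**

Take a fit $g$ at $\lambda$. Form $g^-$ from $g$ by making the move $1\to2$ in every selected copy where layer 1 is high. Form $g^+$ from $g$ by moving a high layer to layer 1 in every other selected copy. Both are fits.

Since $F_T$ cannot decrease, every added block raises the variation by exactly 2. Property (d) gives $\mathrm{TV}(g^+_{j_0})-\mathrm{TV}(g^-_{j_0})\ge2W$, which proves (i).

For a fixed sample, the variations of fits are bounded near $\lambda$. So $F_T(g')$ and $F_T(g'')$ are at most $V_T+1$ for small $\delta$, and (7) applies to both functions.

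In $g'$, layer 1 is not high in any selected copy. Otherwise the move $1\to2$ would strictly lower the criterion at $\lambda+\delta e_{j_0}$, by (d). In $g''$, no layer $a\ne1$ is high, by the same argument with the move $a\to1$.

Put $u=g''_{j_0}-g'_{j_0}$. In each selected copy, take a block of $\mathcal L_1$ on axis $j_0$. The values of $u$ at its left guard and its first core point differ by at least

$$M-3K_1-J(K_1+1)\ge1.$$

So for every constant $s$, we have $|u-s|\ge\frac12$ at one of these two points. The same bound holds up to the next point of the run, on an interval of length at least $1/(2kn)$. Hence $\|u\|_T^2\ge W/(4n)$. Since the coordinates of a uniform point are independent, we also get

$$\|g'-g''\|_{L^2}^2\ge\operatorname{Var}(u)\ge\frac W{8kn}.$$

This proves (ii). ∎

## 2 Non-resonant penalty parameters

Keep $w=0$ and $P_j=\mathrm{TV}$.

**Theorem 2.** Fix any sample with distinct coordinates on each axis. If $\lambda$ is not resonant, then the set of fits at $\lambda'$ converges in Hausdorff distance to the set of fits at $\lambda$ as $\lambda'\to\lambda$.

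### Proof

Identify a fit with the vector $\theta\in\mathbb R^{nJ}$ of its component values on $T$. The fitted values are $A\theta$ and the variations are $\|B_j\theta\|_1$, for integer matrices $A$ and $B_j$.

The fitted values $f(\lambda)$ are unique. They are also continuous in $\lambda$, because strong convexity gives

$$\|f(\lambda)-f(\lambda')\|_T^2\le\sum_j|\lambda_j-\lambda'_j|\,\big|\|B_j\theta\|_1-\|B_j\theta'\|_1\big|$$

for fits $\theta,\theta'$ at $\lambda,\lambda'$. The fits at $\lambda'$ are the minimizers of $\sum_j\lambda_j'\|B_j\theta\|_1$ subject to $A\theta=f(\lambda')$.

The hyperplanes defined by the rows of the $B_j$ cut $\ker A$ into finitely many rational cones. Each cone is generated by finitely many integer vectors. On each cone, the directional derivative of the objective at any $\theta$ is linear. So a feasible $\theta$ is optimal exactly when the derivatives along these generators are nonnegative.

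Each such derivative equals $m\cdot\lambda'$, where $m$ belongs to a fixed finite subset of $\mathbb Z^J$. The signs of these forms are constant near a non-resonant $\lambda$. For $\lambda'$ near $\lambda$, we may therefore replace the weights $\lambda'$ by $\lambda$, while keeping the constraint $A\theta=f(\lambda')$.

The optimal set of a linear program with fixed objective and constraint matrix is Lipschitz in the right-hand side, in Hausdorff distance, wherever it is nonempty [9]. The result follows. ∎

## 3 Smooth penalties with a ridge term

Let $J=2$ and $\Lambda=[a/n,b/n]^2$, with $0<a<b$ fixed. Let $D$ consist of the training covariates and at most $n$ further independent uniform points. Give both components the penalty

$$P_\zeta(g)=\int_0^1\sqrt{\zeta^2+g'(x)^2}\,dx\quad\text{on }H^1[0,1].$$

For $\zeta>0$ this penalty is convex and twice differentiable along every line, as [1] requires. For $\zeta=0$, use TV on the functions of bounded variation.

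Minimizers of (1) exist, since it suffices to consider linear interpolants of values on $D$. For $w>0$ those values are unique. Define

$$\mathrm{Lip}(w,\zeta)=\sup_{\lambda\ne\lambda'\in\Lambda}\ \max_j\frac{\|\hat g_j(\cdot|\lambda)-\hat g_j(\cdot|\lambda')\|_D}{\|\lambda-\lambda'\|_2}.$$

**Theorem 3.** For every $\eta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\eta$,

$$\frac c{\lambda_{min}^2w}\le\mathrm{Lip}(w,\zeta)\le\frac{\sqrt2\,\|y\|_T}{\lambda_{min}^2w}\qquad\text{for all }0<w\le cn\text{ and }0\le\zeta\le w.$$

If $g^*$ is additive with components in $H^1$, then (2) is $O_P(\lambda_{min}^{-2}w^{-1})$ in this range. The bound of [1] is therefore attained up to a constant factor.

### Proof

**1. Upper bound**

This is the standard monotonicity argument, which needs only convexity. Let $r,r'$ be the residuals at $\lambda,\lambda'$, and put $u_j=\hat g_j(\cdot|\lambda')-\hat g_j(\cdot|\lambda)$. Adding the two optimality inequalities for component $j$ gives

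$$w\|u_j\|_D^2\le\langle r'/\lambda_j'-r/\lambda_j,\,u_j\rangle_T.$$

Multiply by $\lambda'_j$ and sum over $j$. Since $\langle r'-r,\sum_ju_j\rangle_T\le0$, we get

$$w\lambda_{min}\sum_j\|u_j\|_D^2\le\sum_j\Big(1-\frac{\lambda_j'}{\lambda_j}\Big)\langle r,u_j\rangle_T\le\frac{\|\lambda-\lambda'\|_2\|r\|_T}{\lambda_{min}}\Big(\frac{n_D}n\sum_j\|u_j\|_D^2\Big)^{1/2}.$$

Comparison with $g=0$ gives $\|r\|_T\le\|y\|_T$, and the upper bound follows.

**2. Lower bound**

Fix a resonant $\tau\in(a,b)^2$. Take $g^\pm$ from Theorem 1(i), with variation gap at least $c_1n$. Replace their components by the linear interpolants of their training values. This preserves the variations.

By Lemma D, we may arrange that $\|g_j^\pm\|_D=O_P(1)$. Also $\mathrm{TV}\le P_\zeta\le\mathrm{TV}+\zeta$. So there is a constant $A_0$ such that the following holds, together with Theorem 1(i), with probability at least $1-\eta$. At every point of $\Lambda$, smoothing the penalty and adding the ridge term raise $n$ times the criterion at $g^\pm$ by at most $A_0w$. At no function do they lower it.

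Put $\delta=4A_0w/(c_1n)$. For $w\le cn$ with $c$ small, the points $(\tau\pm\delta e_{j_0})/n$ lie in $\Lambda$. Let $g'$ and $g''$ be the step interpolants on $T$ of the minimizers of (1) at the plus and minus points respectively. Comparing with $g^-$ and $g^+$ gives

$$V_T+\delta\,\mathrm{TV}(g'_{j_0})\le V_T+\delta\,\mathrm{TV}(g^-_{j_0})+A_0w,$$

$$V_T-\delta\,\mathrm{TV}(g''_{j_0})\le V_T-\delta\,\mathrm{TV}(g^+_{j_0})+A_0w.$$

So $u=g''_{j_0}-g'_{j_0}$ satisfies

$$c_1n/2\le\mathrm{TV}(u)\le2n\|u\|_T.$$

The two fitted components thus differ by at least $c_1/(4\sqrt2)$ in $\|\cdot\|_D$. Their penalty parameters differ by $2\delta/n=8A_0w/(c_1n^2)$. Since $\lambda_{min}=a/n$, the lower bound follows. ∎

## 4 Examples

**The ratio 2 : 3.** For $\tau=(2,3)$, Step 1 gives four core points with weights $4,2,2,4$. The blocks are $\{1\},\{2,3\},\{4\}$ on axis 1 and $\{1,2\},\{3,4\}$ on axis 2. Four large responses can be explained by three bumps in $g_1$ or by two bumps in $g_2$. Either choice costs 12 per unit height. As $\lambda_1/\lambda_2$ crosses $2/3$, a number of such groups proportional to $n$ switch at once.

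**Equal parameters.** The common choice $\lambda_1=\dots=\lambda_J$ is resonant. The tuning range $[n^{-t_{min}},n^{t_{max}}]^J$ of [2] contains $(1/n,\dots,1/n)$ in its interior when $t_{min}>1$. On that range, with probability tending to one, the fits of Section 1 violate the Lipschitz assumption of [2] over $[0,1]^J$.

**Graph length.** With $\zeta=w=1$, the penalty in Section 3 is the length of the graph of $g_j$. For this fixed smooth penalty and fixed ridge weight, the Lipschitz constant on $[a/n,b/n]^2$ has order $n^2$.

**Limits of the results.** The scale $\lambda\asymp1/n$ undersmooths, and for $J=2$ it is the largest scale at which jumps of order one occur in mean absolute value. Indeed, two fits at the same $\lambda$ differ on $T$ by some $(u,-u)$. With probability tending to one, (11) below bounds the mean absolute deviation of $u$ from its median by $\|y\|_T^2/(hn\lambda_{min})$.

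As a deterministic bound, (2) also has the right order when $n_T\gg1/\lambda_{min}$. To see this, repeat every point of $T$ and $D$ equally often, which leaves (1) unchanged.

Our constants depend on $\tau$, $\eta$ and the law of the data, and may be very small. Theorem 2 gives no modulus of continuity that is uniform in $n$. We make no claim about the sharpness of (2) in $J$, $\lambda_{max}/\lambda_{min}$ or $n_D/n_T$.

## 5 Appendix

Here $\tau$ is any fixed positive vector, with $\tau_1$ its smallest entry. We write $\hat g^Z$ for a measurable choice of fit minimizing $F_Z$. Its residuals $r^Z$ do not depend on the choice.

### Lemma A: Adding observations

Suppose the coordinates on each axis are distinct. Then

$$\sum_ir_i^Z=0,\qquad|r_i^Z|\le2\tau_1,\qquad V_Z\le\sum_ir_i^Zy_i.$$

For $Z\subset Z'$ and every $g$,

$$F_Z(g)\ge V_Z+\sum_{i\in Z'\setminus Z}\big(r_i^{Z'}g(x_i)-2\tau_1|y_i|\big).\tag{8}$$

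If $Z'=Z\cup\{b\}$, then

$$\sum_{i\in Z}(r_i^{Z'}-r_i^Z)^2\le(y_b-\hat g^Z(x_b))^2.\tag{9}$$

**Proof**

The penalty is a seminorm. So optimality gives $\sum_ir_i^Zg(x_i)\le\sum_j\tau_j\mathrm{TV}(g_j)$ for all $g$, with equality at $\hat g^Z$. Testing with constants and with signed indicators of one point on axis 1 gives the first two claims. The equality gives $V_Z=\sum_ir_i^Zy_i-\frac12\sum_i(r_i^Z)^2$.

Optimality on $Z'$ also gives

$$F_Z(g)\ge F_Z(\hat g^{Z'})+\sum_{i\in Z'\setminus Z}r_i^{Z'}\big(g(x_i)-y_i+r_i^{Z'}\big),$$

which implies (8).

By strong convexity, the left side of (9) is at most $2(F_Z(\hat g^{Z'})-V_Z)\le2(V_{Z'}-V_Z)$. Now use $V_{Z'}\le F_{Z'}(\hat g^Z)$. ∎

### Lemma B: Predictions at a new point

Let $Z$ be a sample of size $n$, and let $(x,y)$ be an independent observation. Then $y-\hat g^Z(x)=O_P(1)$. Moreover, there is $c>0$ with $\Pr(V_Z\ge cn)\to1$.

**Proof**

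Fix $\beta>0$. Cut each axis into $b=\lceil n/L\rceil$ equal bins. Consider the sets

$$\{(x,y):x\notin U,\ |y-\bar g(x)|>2s\}.$$

Here $s>0$, the components of $\bar g$ are constant on bins, and $U$ is a union of slabs of the form $\{x_j\in\text{a bin}\}$.

By Sauer's lemma, these sets cut out at most $\Pi=2^{Jb}(2en/(Jb+1))^{2(Jb+1)}$ subsets of $2n$ points. By the Vapnik–Chervonenkis inequality [10], their empirical and true probabilities differ uniformly by at most $\beta$, except with probability $4\Pi e^{-n\beta^2/8}$. This tends to zero if $L=L(\beta)$ is large.

Given $g$ and $s$, let $\bar g_j$ take the value of $g_j$ at the left end of each bin. Let $U$ come from the bins on which a component oscillates by more than $s/J$. Then $|g-\bar g|\le s$ off $U$, and $U$ has measure at most $JL\sum_j\mathrm{TV}(g_j)/(ns)$.

For $g=\hat g^Z$, at most $2V_Z/s^2$ residuals exceed $s$ in absolute value, and $\sum_j\mathrm{TV}(g_j)\le V_Z/\tau_1$. So with probability tending to one, for all $s>0$,

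$$\Pr\big(|y-\hat g^Z(x)|>3s\mid Z\big)\le\beta+\frac{V_Z}n\Big(\frac2{s^2}+\frac{JL}{\tau_1s}\Big).\tag{10}$$

Since $V_Z\le\frac12\sum_iy_i^2$, the first claim follows by taking $\beta$ small and then $s$ large.

The error is not constant, so there are $s,\beta>0$ with $\Pr(|\epsilon-t|>3s)\ge2\beta$ for every $t$. With this choice, (10) gives the second claim. ∎

### Lemma C: The sample controls each component at new sites

A *family of size $Q$* consists of independent uniform sites $a^\sigma_{j,i}\in[0,1]$, for $\sigma=\pm$, $j\le J$ and $i\le Q$.

There is $c_0>0$, depending only on $\tau$ and the law of the data, with the following property. For all $Q$ and $\eta>0$, there are $\ell$ and $K$ such that the following holds for large $n$. Draw a sample $Z$ of size $n$ and $\ell$ families of size $Q$, all independent. With probability at least $1-\eta$, one of the families satisfies, for every $g$,

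$$F_Z(g)\ge V_Z-K+c_0\sum_{\sigma,j,i}\big(\sigma(g_j(a^\sigma_{j,i})-\kappa_j^\sigma)\big)_+$$

for some $\kappa^\pm=\kappa^\pm(g)\in\mathbb R^J$ with coordinate sums zero.

**Proof**

**1. Many residuals have each sign.** By Lemmas A and B and Cauchy–Schwarz, $\sum_i(r_i^Z)^2\ge cn$ with probability tending to one. The residuals are bounded and sum to zero. So there are $c_0,p>0$ such that, with probability tending to one, at least $3pn$ indices have $\sigma r_i^Z\ge3c_0$, for each sign $\sigma$.

**2. New observations barely interact.** By (9) and Lemma B, adding one observation changes the other residuals by $O_P(1)$ in sum of squares. These residuals are exchangeable, so each given one changes by $o_P(1)$. For a fixed finite set $A$ of new independent observations, adding them one at a time gives

$$r_b^{Z\cup A}-r_b^{Z\cup\{b\}}=o_P(1)\qquad(b\in A).$$

**3. A new residual has each sign with positive probability.** Define

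$$\varphi^\sigma(x)=\Pr\big(\sigma r_b^{Z\cup\{b\}}\ge2c_0\mid Z,\ x_b=x\big).$$

Add a set $A$ of $v$ observations. By part 1, exchangeability and Chebyshev's inequality, at least $2pv$ of them have $\sigma r_b^{Z\cup A}\ge3c_0$, except with probability $1/(vp^2)+o(1)$. By part 2, with probability $1-o(1)$ these observations also have $\sigma r_b^{Z\cup\{b\}}\ge2c_0$.

Given $Z$, the latter events are independent, each with probability $\int\varphi^\sigma$. A second use of Chebyshev's inequality gives $\Pr(\int\varphi^\sigma<p)\le2/(vp^2)+o(1)$. Since $v$ is arbitrary, $\int\varphi^\sigma\ge p$ with probability tending to one.

**4. Pass to a grid.** The sites of sign $\sigma$ in a family span a product grid of $Q^J$ points. Give each grid point an independent error, so that it becomes an observation. Call the family *successful* if $\sigma r_b^{Z\cup\{b\}}\ge2c_0$ at every point $b$ of the grid of sign $\sigma$, for both signs.

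Jensen's inequality, applied once on each axis, gives the standard box inequality

$$\mathbb E\Big[\prod_{x\in\text{grid}}\varphi^\sigma(x)\,\Big|\,Z\Big]\ge\Big(\int\varphi^\sigma\Big)^{Q^J}.$$

Given $Z$, the families are independent. So one of them is successful except with probability $(1-p^{2Q^J})^\ell+o(1)$. Choose $\ell$ to make the first term at most $\eta/3$. Then choose $K$ so that $2\tau_1\sum|y_b|\le K$, summed over all grids, except with probability $\eta/3$.

A set $A$ of grid points in which no two share a site consists of independent observations. There are finitely many such sets. By part 2, with probability tending to one, every such set in a successful family has $\sigma r_b^{Z\cup A}\ge c_0$ at each of its points $b$ of sign $\sigma$.

**5. Separate the components.** Fix $g$, a successful family and a sign $\sigma$. On each axis, sort the numbers $\sigma g_j(a^\sigma_{j,i})$ as $u_{j,1}\ge\dots\ge u_{j,Q}$. Set $u_{j,0}=\infty$ and $u_{j,Q+1}=-\infty$.

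Let $b_i$ be the grid point that uses the site of rank $i$ on every axis. Let $t$ be the number of $i\le Q$ with $\sum_ju_{j,i}>0$. We can choose real numbers $s_j\in[u_{j,t+1},u_{j,t}]$ with $\sum_js_j=0$. Then

$$\sum_{j,i}(u_{j,i}-s_j)_+=\sum_{i\le t}\sigma g(x_{b_i}),$$

and each term on the right is positive. Put $\kappa_j^\sigma=\sigma s_j$. Let $A$ contain the points $b_1,\dots,b_t$ for both signs, and apply (8) with $Z'=Z\cup A$. ∎

### Lemma D: Bounding the components when $J=2$

Let $D$ be as in Section 3. After a constant is moved between the two components, their linear interpolants satisfy $\|g_j\|_D=O_P(1)$, uniformly over all fits at $\tau/n$.

**Proof**

Sorting the observations along each axis gives two independent uniformly random paths on $n$ vertices, with edge sets $E_1$ and $E_2$. We first apply the usual counting argument for expanders.

At most $2(en/(hs))^{hs}$ sets have at most $hs$ boundary edges in a given path. The expected number of sets of size $s$ with this property in both paths is therefore at most

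$$4\big[(e/h)^{2h}(s/n)^{1-2h}\big]^s.$$

For small fixed $h>0$, the bracket is at most $3/4$ when $s\le n/2$. So the sum over $1\le s\le n/2$ tends to zero by dominated convergence. Integrating over level sets, we get, with probability tending to one,

$$h\sum_i|\psi_i|\le\sum_{e\in E_1\sqcup E_2}|\nabla_e\psi|\quad\text{for every }\psi\text{ with median zero}.\tag{11}$$

Let $f$ be the vector of fitted values. Let $\theta_i=g_1(x_{i1})$, shifted to have median zero. Then $\theta$ minimizes $\sum_e\tau_e|\nabla_e\theta-b_e|$, where $(\tau_e,b_e)=(\tau_1,0)$ on $E_1$ and $(\tau_e,b_e)=(\tau_2,\nabla_ef)$ on $E_2$.

Take the one-sided derivative in the direction $-\psi$, with $\psi_i=\theta_i|\theta_i|^3$. An edge with $|\nabla_e\theta|>|b_e|$ contributes $-\tau_e|\nabla_e\psi|$. Any other edge contributes at most $\tau_e|\nabla_e\psi|$. The derivative is nonnegative, so (11) and Hölder's inequality give

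$$h\tau_1\|\theta\|_4^4\le2\sum_{|\nabla_e\theta|\le|b_e|}\tau_e|\nabla_e\psi|\le8\tau_2\sum_{uv\in E_2}(|f_u|+|f_v|)(|\theta_u|^3+|\theta_v|^3)\le32\tau_2\|f\|_4\|\theta\|_4^3.$$

Since $|f_i|\le|y_i|+2\tau_1$, it follows that $\sum_ig_j(x_{ij})^4=O_P(n)$ for $j=1,2$.

Let $\nu_{ij}$ be one plus the number of additional points of $D$ in the two gaps adjacent to $x_{ij}$ on axis $j$. Uniform spacings have second moment $O(n^{-2})$, so $\mathbb E\sum_i\nu_{ij}^2=O(n)$. Finally, $n\|g_j\|_D^2\le\sum_i\nu_{ij}g_j(x_{ij})^2$, and Cauchy–Schwarz completes the proof. ∎
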